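# Iteration Complexity of a Descent Dai-Liao Conjugate Gradient Method on Definable Functions without Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

The descent Dai-Liao method of Livieris and Pintelas is known to satisfy $\liminf\|g_k\|=0$ when the level set is bounded. We drop this hypothesis and bound the number of iterations, for the usual choices of the secant vector. The objective is assumed to be bounded below, to have a Lipschitz gradient, and to be definable in an o-minimal structure (for instance, semialgebraic). Under the strong Wolfe conditions, the method reaches $\|g_k\|<\varepsilon$ within $O(\varepsilon^{-2}\log^{23}(1/\varepsilon))$ iterations, provided that its update parameter stays nonnegative. This proviso is automatic if the Dai-Liao parameter $t$ is zero, and for every $t\ge0$ if the line search accepts no point of positive slope. The bound is uniform over definable families, and for such families the exponent 2 cannot be lowered when the Armijo constant is at most $1/5$. For arbitrary $t\ge0$ and arbitrary Wolfe steps, we prove a polynomial bound whose exponent depends on the family and on the line search.

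## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. A nonlinear conjugate gradient method treats the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

by the iteration

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

in which $d_k$ combines the negative gradient $-g_k$ with a multiple $\beta_kd_{k-1}$ of the previous direction. For methods of Polak-Ribière (PR), Hestenes-Stiefel (HS) and Dai-Liao type, the guarantees for nonconvex $f$ are of two kinds.

The first kind concerns methods whose only safeguard is a truncation of $\beta_k$. Gilbert and Nocedal [1] proved $\liminf\|g_k\|=0$ for the nonnegative PR and HS methods under the Wolfe conditions and sufficient descent. Dai and Liao [2] and Babaie-Kafaki et al. [3] extended the argument to parameters derived from secant equations. Livieris and Pintelas [5] combined the parameter of [3] with the descent direction of Zhang et al. [4]. Their main result [5, Theorem 2] is the same conclusion for the resulting method, MDL⁺-CG, under the Wolfe conditions.

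All these theorems assume a Lipschitz gradient and a bounded level set, and none gives a rate. The level set hypothesis cannot simply be deleted. Dai et al. [6] gave a counterexample for PR-type methods, and Diao [7] recently gave one for the HS method for every pair of Wolfe constants.

The second kind concerns methods that restart or correct the direction so that it stays related to the gradient [8–11]. Several of these attain the bound $O(\varepsilon^{-2})$ of steepest descent [12], but the proofs rest on the added safeguard. Without such a safeguard, Das Gupta et al. [13] obtained rates for strongly convex functions.

Here we leave MDL⁺-CG unchanged and replace the bounded level set by definability, a hypothesis that Josz [14] used in the global analysis of the gradient method. For $f$ bounded below with a Lipschitz gradient, we prove two results.

- Theorem 1 covers every $t\ge0$ and all Wolfe steps. It bounds the number of iterations in terms of the variation of the gradient along lines. For secant vectors satisfying (7) below, it contains [5, Theorem 2], and the bound is polynomial in $1/\varepsilon$ for definable $f$.
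- Theorem 2, the main result, makes the exponent independent of the definable function. Under the strong Wolfe conditions with $\beta_k\ge0$, the bound is $O(\varepsilon^{-2}\log^{23}(1/\varepsilon))$. The same bound holds for the two methods of [1] under Wolfe steps and sufficient descent.

Our starting point is the observation of [1] that long directions turn slowly, and stay long only while the gradient keeps changing. A very long step can magnify a very small turn, however, so the iterates need not remain near one line. The new ingredient limits the number of corners of a slowly turning polygon at which a definable map changes abruptly, even when the edge lengths are of very different orders. We obtain it by applying the quasi-convex decomposition of Kurdyka and Parusiński [17] in logarithmic coordinates.

Section 2 recalls the algorithm and Section 3 contains the analysis. Section 4 gives a worst-case example, and Section 5 lists what remains open. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean.

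## 2. Algorithm

The method uses the modified secant vector of [3],

$$\tilde y_{k-1}=y_{k-1}+\rho_{k-1}\frac{\max\{\theta_{k-1},0\}}{s_{k-1}^Tu_{k-1}}u_{k-1},\qquad \theta_{k-1}=6(f_{k-1}-f_k)+3(g_k+g_{k-1})^Ts_{k-1}, \tag{3}$$

where $\rho_{k-1}=1$ if $\|s_{k-1}\|\le1$ and $\rho_{k-1}=0$ otherwise. For a fixed $t\ge0$, it sets

$$\beta_k=\max\left\{\frac{g_k^T\tilde y_{k-1}}{d_{k-1}^T\tilde y_{k-1}},0\right\}-t\frac{g_k^Ts_{k-1}}{d_{k-1}^T\tilde y_{k-1}}, \tag{4}$$

$$d_k=-\left(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\right)g_k+\beta_kd_{k-1}. \tag{5}$$

The square in (5) is missing from [5, equation (17)], but it is used in the analysis there. It gives

$$g_k^Td_k=-\|g_k\|^2. \tag{6}$$

Some restriction on $u_k$ is needed to bound $\tilde y_k$. We fix $\omega\in(0,1]$ and require

$$\cos\angle(s_k,u_k)\ge\omega\cos\angle(s_k,y_k). \tag{7}$$

The choice $u_k=s_k$ made in [3, 5] satisfies (7) with $\omega=1$, and so does $u_k=y_k$.

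With $0<\sigma_1<\sigma_2<1$, the Wolfe conditions are

$$f_{k+1}-f_k\le\sigma_1g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma_2g_k^Td_k. \tag{8}$$

The strong Wolfe conditions add $g_{k+1}^Td_k\le-\sigma_2g_k^Td_k$. They hold in particular if (8) is supplemented by

$$g_{k+1}^Td_k\le0. \tag{9}$$

If $f$ is bounded below, any minimizer of $f(x_k+\alpha d_k)-\sigma_1\alpha g_k^Td_k$ over $\alpha\ge0$ satisfies both (8) and (9). Since (8) implies $d_k^T\tilde y_k\ge d_k^Ty_k>0$, formula (4) is well defined. Moreover, all $\beta_k$ are nonnegative if $t=0$ or if (9) is imposed.

**Algorithm 1 (MDL⁺-CG).**

1. Given $x_0$, put $d_0=-g_0$ and $k=0$.
2. Stop if $g_k=0$.
3. If $k\ge1$, form $d_k$ from (3)–(5), subject to (7).
4. Find $\alpha_k>0$ satisfying (8) and update by (2).
5. Increase $k$ by one and return to Step 2.

## 3. Convergence Analysis

We use the following hypotheses.

*Assumption 1.* The function $f$ is bounded below and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

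*Assumption 2.* We have $f=F(a,\cdot)$ for some parameter $a\in\mathbb R^m$, where $F$ is definable in an o-minimal expansion of the real field.

A single definable function is the case without parameters. Both assumptions hold for $f(x)=\sum_i\phi(a_i^Tx-b_i)$ when $\phi$ is the Tukey, Geman-McClure, Welsch, sigmoid or logistic loss, with the data as the parameter. Such functions can have unbounded level sets.

Sets described by first-order formulas in definable sets are definable [15]. We also need three published facts.

- **(F1)** Every o-minimal expansion of the real field has an o-minimal expansion in which $\exp$ is definable [16]. We therefore treat $\exp$ and $\log$ as definable.
- **(F2)** In a definable family of functions of one real variable, the number of intervals of monotonicity is uniformly bounded. The open set of points near which a definable map on $\mathbb R^n$ is $C^1$ has a complement of measure zero [15].
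- **(F3)** For each definable family of subsets of a Euclidean space, there are constants $K_1$ and $C_1$ with the following property [17, Section 1]. Every member is a union of at most $K_1$ pieces, and any two points $x,x'$ of one piece are joined within it by a piecewise $C^1$ arc of length at most $C_1\|x-x'\|$.

From now on, Assumption 1 holds, $\{x_k\}$ is generated by Algorithm 1, and $0<\varepsilon\le\|g_0\|$. Let $k(\varepsilon)\le\infty$ be the first index with $\|g_k\|<\varepsilon$. Put

$$\Delta=f_0-\inf f,\quad M=\sqrt{2L\Delta},\quad \lambda=1+\log\frac M\varepsilon,\quad \kappa=\frac1{1-\sigma_2},\quad A=\frac{2\kappa}{\omega},\quad B=16A,$$

$$w_k=\frac{d_k}{\|d_k\|},\qquad q_k=\frac{\|d_k\|}{\|g_k\|^2},\qquad \delta_k=\alpha_k\|g_k\|^2.$$

The inequality $\|\nabla f\|^2\le2L(f-\inf f)$, together with (6) and (8), gives

$$\|g_k\|\le M,\quad g_k^Tw_k=-\frac1{q_k},\quad q_k\ge\frac1M,\quad \|s_k\|=\delta_kq_k,\quad \sum_k\delta_k\le\frac{\Delta}{\sigma_1}. \tag{10}$$

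The letter $C$ denotes constants that depend only on $\sigma_1,\sigma_2,\omega,t/L$ and, under Assumption 2, on $F$. They do not depend on $a$, $x_0$, $\varepsilon$ or the chosen steps.

We begin with the growth and the turning of the direction in one iteration.

**Lemma 1.** *Let $1\le k<k(\varepsilon)$. Then*

$$q_k\le\left(A\frac{\|y_{k-1}\|}{\|g_k\|}+\frac{\kappa t\delta_{k-1}}{\varepsilon^2}\right)q_{k-1}. \tag{11}$$

*If $\beta_k\ge0$, then*

$$\|w_k-w_{k-1}\|\le\frac{T}{\varepsilon\min\{q_{k-1},q_k\}} \tag{12}$$

*with $T=18M/(\omega\varepsilon)$, and with $T=6$ under the strong Wolfe conditions. If $\beta_k<0$, then*

$$q_k\le\frac1\varepsilon+\frac{t\|s_{k-1}\|}{\varepsilon^2}. \tag{13}$$

*Proof.* Write $g=g_k$, omit the index $k-1$ on $w,s,y,\tilde y,u$, and put $p=g^Tw$. By (8), $p\ge-\sigma_2/q_{k-1}$. Since $w^Ty=p+1/q_{k-1}$, we have

$$w^Ty\ge\frac1{\kappa q_{k-1}},\qquad |p|\le\kappa\,w^Ty,\qquad p\le w^Ty.$$

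Next, $\tilde y=y+\tau u/(w^Tu)$ with $\tau\ge0$. Hence $w^T\tilde y=w^Ty+\tau$, and (7) yields $\|\tilde y\|/(w^T\tilde y)\le\|y\|/(\omega\,w^Ty)$. Formula (5) reads

$$d_k=-g+b\left(w-\frac{p\,g}{\|g\|^2}\right),\qquad b=\beta_k\|d_{k-1}\|=b_1+b_2,$$

where $b_1=\max\{g^T\tilde y,0\}/(w^T\tilde y)$ and $b_2=-t\|s\|p/(w^T\tilde y)$. Thus $\|d_k\|\le\|g\|+|b|$, and

$$\|g\|+b_1\le\frac{2\|g\|\|y\|}{\omega\,w^Ty},\qquad |b_2|\le\kappa t\|s\|. \tag{14}$$

Division by $\|g\|^2$ proves (11). If $b<0$, then $p>0$ and $|b|\le|b_2|\le t\|s\|$, which proves (13).

Let $b\ge0$. For unit vectors $w',w$ and $c\ge0$, we have $|1-c|\le\|w'-cw\|$, and so $\|w'-w\|\le2\|w'-cw\|$. This is the estimate used in [1]. It gives

$$\|w_k-w\|\le\frac{2\|g\|+2b|p|/\|g\|}{\|d_k\|}.$$

If $|p|\le\|g\|/2$, then $\|d_k\|^2=\|g\|^2+b^2(1-p^2/\|g\|^2)\ge b^2/4$, and therefore

$$\|w_k-w\|\le\frac{2/q_k+4|p|}{\|g\|}. \tag{15}$$

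If $|p|>\|g\|/2$, then (15) is trivial. Under the strong Wolfe conditions, or if $p\le0$, we have $|p|\le1/q_{k-1}$, so (12) holds with $T=6$. If $p>0$, then $b\le b_1$, and (14) gives $q_k\le4M/(\omega\varepsilon p)$. Substituting this bound on $p$ in (15) proves the remaining case. ∎

We measure changes of the gradient on a logarithmic scale. For $z\in\mathbb R^n$, put $g=\nabla f(\varepsilon z/(2L))$ and

$$h(z)=\left(\log\frac{\min\{\max\{\|g\|,\varepsilon\},M\}}{\varepsilon},\ \frac{g}{\max\{\|g\|,\varepsilon\}}\right)\in\mathbb R^{n+1}.$$

Both components are $\tfrac12$-Lipschitz in $z$, so $h$ is 1-Lipschitz. Also $\|h\|\le\lambda$. Let $V=V(\varepsilon)$ be the supremum, over all lines, of the total variation of $h$ along the line. Define

$$z_k=\frac{2L}{\varepsilon}x_k,\qquad \ell_k=\|z_{k+1}-z_k\|=\frac{2L\delta_kq_k}{\varepsilon},\qquad H_k=\|h(z_{k+1})-h(z_k)\|.$$

**Lemma 2.** *If $k+1<k(\varepsilon)$ and $8\kappa t\delta_k\le\varepsilon^2$, then*

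$$\log(q_{k+1}/q_k)\le BH_k-2. \tag{16}$$

*For every unit vector $w$ and every set $I$ of at most $N$ consecutive steps,*

$$\sum_{k\in I}H_k\le V+2N\sum_{k\in I}\ell_k\|w_k-w\|. \tag{17}$$

*Under Assumption 2, $V\le C\lambda$.*

*Proof.* Let $r=\|y_k\|/\|g_{k+1}\|$ and $\tau=\|g_k\|/\|g_{k+1}\|$. Then

$$r\le|1-\tau|+\left\|\frac{g_{k+1}}{\|g_{k+1}\|}-\frac{g_k}{\|g_k\|}\right\|.$$

Since $1+|1-\tau|\le e^{|\log\tau|}$, we obtain $1+r\le e^{H_k}+H_k\le e^{2H_k}$. By (11) and Bernoulli's inequality,

$$q_{k+1}/q_k\le\tfrac18(1+8Ar)\le\tfrac18(1+r)^{8A}\le e^{BH_k-2}.$$

For (17), let $i=\min I$. The points $z_i+(\ell_i+\dots+\ell_{k-1})w$ lie in order on a line. Each is within $\sum_{j\in I}\ell_j\|w_j-w\|$ of the corresponding $z_k$, and $h$ is 1-Lipschitz.

Under Assumption 2, the restrictions of the coordinates of $h$ to lines form a definable family, whose parameters are $a,L,M,\varepsilon$ and the line. These functions are continuous and bounded by $\lambda$, so (F2) gives $V\le C\lambda$. ∎

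A *window* is a range of indices $j,\dots,j+N$ with $j+N<k(\varepsilon)$. We say that it *halves* if $q_i\le q_j/2$ for some $j<i\le j+N$.

**Lemma 3.** *Let $N\ge1$ and $\eta>0$, and let at most $R$ indices be marked. Suppose that a window halves whenever $\delta_k\le\eta$ for $j\le k<j+N$ and no index in $(j,j+N]$ is marked. Then*

$$k(\varepsilon)\le CN^2\lambda\,(1+\Delta/\eta+R).$$

*Proof.* Start at $j=0$ and repeat the following move while $j+N<k(\varepsilon)$. If the window satisfies the two conditions, move to an index at which it halves. Otherwise move to $j+N$.

At any stage, let $n_1$ and $n_2$ count the moves of the first and second type. By (10), $n_2\le\Delta/(\sigma_1\eta)+R$. By (11), one iteration multiplies $q$ by at most $2AM/\varepsilon+\kappa t\Delta/(\sigma_1\varepsilon^2)\le e^{C\lambda}$. Since $q_0\le1/\varepsilon$,

$$1/M\le2^{-n_1}e^{C\lambda Nn_2}/\varepsilon.$$

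Hence $n_1\le C\lambda(1+Nn_2)$. The process therefore ends, and then $k(\varepsilon)\le N(n_1+n_2+1)$. ∎

These lemmas suffice for a first convergence theorem.

**Theorem 1.** *Suppose that Assumption 1 holds and $V(\varepsilon)<\infty$. For every $t\ge0$ and all steps satisfying (8),*

$$k(\varepsilon)\le C(M/\varepsilon)^4e^{2BV(\varepsilon)}.$$

*If $V(\varepsilon)$ is finite for all small $\varepsilon$, then Algorithm 1 stops at a stationary point or $\liminf\|g_k\|=0$. This is the case under Assumption 2, and then $k(\varepsilon)\le C(M/\varepsilon)^C$.*

*Proof.* Take $T=18M/(\omega\varepsilon)$, $N=\lceil B(V+1)\rceil$ and

$$\eta=\frac{\varepsilon^2}{8N^3e^N(TL+\kappa t)}.$$

Suppose that a window with all $\delta_k\le\eta$ does not halve. We show by induction that

$$\log(q_i/q_j)\le N-2(i-j),\qquad j\le i\le j+N. \tag{18}$$

This holds for $i=j$. If it holds below $i$, then $q_j/2<q_k\le e^Nq_j$ for $j\le k<i$.

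For $j<k<i$ we claim that $\|w_k-w_{k-1}\|\le2T/(\varepsilon q_j)$. If $\beta_k\ge0$, this follows from (12). If $\beta_k<0$, then (13) gives $q_j/2<1/\varepsilon+q_j/8$. Thus $\varepsilon q_j<8/3$, and the claim is trivial.

Consequently, for $j\le k<i$,

$$\|w_k-w_j\|\le\frac{2NT}{\varepsilon q_j},\qquad \ell_k\le\frac{2L\eta e^Nq_j}{\varepsilon}.$$

By (17), $\sum_{k=j}^{i-1}H_k\le V+1$, and summing (16) proves (18). At $i=j+N$, inequality (18) says that the window halves, a contradiction.

Lemma 3 with $R=0$ now gives $k(\varepsilon)\le C\lambda N^5e^N(M/\varepsilon)^3$. The stated bound follows because $\lambda\le M/\varepsilon$. The other assertions follow by letting $\varepsilon\to0$ and from Lemma 2. ∎

*Remark.* Suppose, as in [5], that the level set is bounded and $\nabla f$ is Lipschitz near it. Multiply $f$ by a smooth cutoff that equals 1 near the level set and has compact support in that neighborhood. The run is unchanged and Assumption 1 holds. The map $h$ vanishes outside a ball, so $V(\varepsilon)<\infty$. Thus Theorem 1 recovers [5, Theorem 2] under (7).

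The exponent in Theorem 1 depends on $F$ because the proof keeps a whole window near one line. To remove this dependence we need a geometric lemma. For a unit vector $w$, write $X(z)=w^Tz$ and $Y(z)=z-X(z)w$. Let $\Omega$ be the set of points near which $h$ is $C^1$.

**Lemma 4.** *Under Assumption 2, there are constants $K\in\mathbb N$ and $C_0\ge1$, depending only on $F$, with the following property. Let $\|w\|=1$, $X_*\in\mathbb R$, $Y_*\in w^\perp$, $P\ge1$ and $\Lambda\ge C_0P^2$. Then there do not exist $K$ pairs $(\hat z_i,\psi_i)\in\Omega\times(0,\infty)$ for which the numbers $r_i=X(\hat z_i)-X_*$ are nonzero and of one sign, and*

$$\|Dh(\hat z_i)w\|\ge\Lambda\psi_i,\qquad \|(Y(\hat z_i)-Y_*,\,h(\hat z_i))\|\le P\psi_i|r_i|, \tag{19}$$

$$|\log(\psi_i/\psi_j)|\le P,\qquad |\log(r_i/r_j)|\ge\tfrac13\qquad(i\ne j). \tag{20}$$

*Proof.* Changing the signs of $w$ and $X_*$ if necessary, assume that $r_i>0$. Let $W$ be the set of all $(z,\psi)\in\Omega\times(0,\infty)$ that satisfy (19) with $r=X(z)-X_*>0$. Map $W$ by

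$$\Phi(z,\psi)=(\xi,\nu,U)=\left(\log r,\ \log\psi,\ \frac{(Y(z)-Y_*,\,h(z))}{\psi r}\right).$$

By (F1), the sets $\Phi(W)$ form one definable family, with parameters $a,L,M,\varepsilon,w,X_*,Y_*,P,\Lambda$. Take $K_1$ and $C_1\ge1$ from (F3), and put $K=K_1+1$. Two of the points $\Phi(\hat z_i,\psi_i)$ lie in one piece. Join them by an arc as in (F3).

Along this arc $\|U\|\le P$. The point $z$ is a smooth function of $(\xi,\nu,U)$, so it traces a piecewise $C^1$ arc in $\Omega$. The chain rule gives

$$(h(z))'=e^\xi\xi'\,Dh(z)w+Dh(z)\,(Y(z))'.$$

Since $\|Dh\|\le1$ and $(Y(z)-Y_*,h(z))=e^{\xi+\nu}U$, we get

$$\Lambda e^{\xi+\nu}|\xi'|\le\|(h(z))'\|+\|(Y(z))'\|\le2e^{\xi+\nu}\big(\|U'\|+P|\xi'|+P|\nu'|\big).$$

Hence $\Lambda|\xi'|\le4P\|(\xi',\nu',U')\|$.

Let $\gamma\ge1/3$ be the absolute difference of $\xi$ between the endpoints. By (20), their distance is at most $\gamma+3P\le10P\gamma$. Integration gives $\Lambda\gamma\le40C_1P^2\gamma$, which is impossible if $C_0=41C_1$. ∎

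The next lemma will supply $w$, $Y_*$ and $X_*$.

**Lemma 5.** *Let $m\ge1$.*

*(i) In any list of $4^m$ weighted items there are an item $o$ and $m$ other items, all on one side of $o$, each of which has maximal weight among the items from itself to $o$ inclusive.*

*(ii) Consider $4^m$ compact intervals of positive length with disjoint interiors. There are $X_*\in\mathbb R$ and $m$ of the intervals, $I_1,\dots,I_m$, with endpoints $c_i\in I_i$ all on one side of $X_*$, such that*

$$|c_i-X_*|\ge\tfrac12|I_i|,\qquad |c_{i+1}-X_*|\le\tfrac12|c_i-X_*|.$$

*Proof.* (i) Record a heaviest item and keep the longer of the two sublists beside it. A list of at least $2^j$ items leaves at least $2^{j-1}$. After $2m$ rounds, let $o$ be any remaining item. At least $m$ recorded items lie on one side of $o$, and they have the required property.

(ii) Let $J$ be the convex hull of the current intervals. At most one interval has the midpoint of $J$ in its interior. So if there are at least $2^j$ intervals, one closed half of $J$ contains at least $2^{j-1}$ of them. Keep these, and record the opposite endpoint $c$ of $J$ together with its interval.

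After $2m$ rounds, choose $X_*$ in a remaining interval. Each recorded $c$ satisfies $|J|/2\le|c-X_*|\le|J|$. All later recorded points lie in $J$, at distance at least $|J|/2$ from $c$. Any $m$ recorded points on one side of $X_*$ therefore have the required properties. ∎

We can now show that a window halves under a much weaker restriction on $\delta_k$.

**Lemma 6.** *Under Assumption 2, there is a constant $C_2$, depending only on $F$ and $B$, with the following property. Let $N=\lceil C_2\lambda^2\rceil$, $\mu=N^{-9}$ and $T\ge1$. A window halves if (12) holds for $j<k\le j+N$ and*

$$\delta_k\le\eta:=\frac{\mu\varepsilon^2}{2TL+8\kappa t}\qquad(j\le k<j+N).$$

*Proof.* Renumber so that $j=0$, and suppose that the window does not halve. Take $C_2$ large enough that $N\ge\max\{\lambda,100BC_0\}$. Put $\varphi_k=T/(\varepsilon q_k)$. The hypotheses and (16) give

$$\|w_k-w_{k-1}\|\le\max\{\varphi_{k-1},\varphi_k\},\qquad \varphi_k\ell_k\le\mu,\qquad \log(\varphi_k/\varphi_{k+1})\le BH_k-2. \tag{21}$$

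Since $\varphi_k<2\varphi_0$ and $H_k\le2\lambda$, any two indices of the window satisfy

$$|\log(\varphi_k/\varphi_{k'})|\le1+2B\lambda N\le N^4. \tag{22}$$

Below, "between" includes the endpoints unless we say "strictly".

*Step 1: there are many peaks.* Call $p\in\{1,\dots,N-1\}$ a *peak* if $\varphi_p\ge\max\{\varphi_{p-1},\varphi_{p+1}\}$. By (21), a peak satisfies

$$\ell_p\ge H_p\ge2/B,\qquad \varphi_p\le B\mu/2. \tag{23}$$

Cut the list of steps $0,\dots,N-1$ just before each peak. On each resulting stretch, $\varphi$ first decreases and then increases, where either phase may be absent. If $i$ minimizes $\varphi$ on the stretch, then $\|w_k-w_i\|\le N\varphi_k$ throughout it. By (17), the sum of $H_k$ over the stretch is at most $V+2N^3\mu\le V+1$.

On the other hand, summing the last inequality of (21) and using $\varphi_N<2\varphi_0$ gives $\sum_{k<N}H_k\ge N/B$. Hence there are at least $N/(B(V+1))-1$ peaks. Set

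$$m=4^{4^K},\qquad D=4^{2m+1},\qquad E=\lceil B(V+2)\rceil.$$

Since $V\le C\lambda$, we can fix $C_2$ so that there are at least $DE$ peaks. Arrange the first $DE$ of them in $D$ consecutive groups of $E$ peaks each.

*Step 2: choice of $w$.* Weight each group by the largest value of $\varphi$ at its peaks. Lemma 5(i) gives a distinguished group and $2m+1$ selected groups on one side of it. Let $o$ be a peak in the distinguished group, and put

$$w=w_o,\qquad \bar\varphi_k=\max\{\varphi_i: i\text{ between }k\text{ and }o\}.$$

This maximum is attained at $k$ or at a peak. By (21),

$$\|w_k-w\|\le N\bar\varphi_k. \tag{24}$$

For $k$ between the first and the last peak, (23) and (24) give $\|w_k-w\|\le1$, and so

$$X(z_{k+1})-X(z_k)\ge\ell_k/2. \tag{25}$$

Call a peak $p$ a *record* if $\bar\varphi_p=\varphi_p$. A highest peak of each selected group is a record. Using every second selected group, we obtain records $a_0,\dots,a_m$, listed in the order in which they approach $o$, with a whole group between any two consecutive ones.

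*Step 3: each block contains a long step.* Let block $l$ consist of the indices between $a_{l-1}$ and $a_l$, for $1\le l\le m$. Let $Z_l$ be the maximum of $\bar\varphi_k\ell_k$ on this block. Then

$$Z_l>N^{-3}. \tag{26}$$

Otherwise (17) and (24) would bound the sum of $H_k$ over the block by $V+2$, whereas its peaks alone contribute at least $2E/B>V+2$.

Let $k_l$ attain $Z_l$, and put $\psi_l=\bar\varphi_{k_l}$. Since $Z_l>\mu$, we have $\psi_l>\varphi_{k_l}$. The value $\psi_l$ is thus attained at a peak $b_l\ne k_l$ between $k_l$ and $o$, and this peak is a record. Because $a_l$ is a record, we can take $b_l$ between $k_l$ and $a_l$.

Therefore $k_l$ lies strictly between the records $a_{l-1}$ and $b_l$, and $\varphi\ge\psi_l$ at both of them. Let $I_l$ be the interval with endpoints $X(z_{a_{l-1}})$ and $X(z_{b_l})$. By (25), these intervals have disjoint interiors, and

$$|I_l|\ge\frac{\ell_{k_l}}2=\frac{Z_l}{2\psi_l}. \tag{27}$$

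*Step 4: choice of $Y_*$ and $X_*$.* Apply Lemma 5(i) to the $m$ blocks with weights $Z_l$. Put $Y_*=Y(z_i)$ for some index $i$ in the distinguished block. For each of the $4^K$ selected blocks, (24) gives

$$\|Y(z_k)-Y_*\|\le N^2Z_l\qquad(k\text{ in block }l). \tag{28}$$

Apply Lemma 5(ii) to the intervals of these blocks. It yields $X_*$ and $K$ blocks, each with a record $p\in\{a_{l-1},b_l\}$. The numbers $X(z_p)-X_*$ have one sign, any two of them differ by a factor of at least 2, and by (27)

$$|X(z_p)-X_*|\ge\frac{Z_l}{4\psi_l}. \tag{29}$$

*Step 5: contradiction with Lemma 4.* Fix one of these $K$ records $p$, with its block $l$. By (24), $\ell_p\|w_p-w\|\le N\mu<1/B$. Hence (23) gives

$$\|h(z_p+\ell_pw)-h(z_p)\|>1/B.$$

This inequality persists under small translations of the segment $[z_p,z_p+\ell_pw]$. By (F2) and Fubini's theorem, almost every translate lies in $\Omega$ up to a set of length zero. Integrating $Dh\,w$ along such a translate, we find $\hat z\in\Omega$ within $\min\{\ell_p,Z_l\}$ of the segment such that

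$$\|Dh(\hat z)w\|\ge\frac1{B\ell_p}\ge\frac{\psi_l}{B\mu}.$$

Here we used $\ell_p\le\mu/\varphi_p\le\mu/\psi_l$.

Put $r=X(\hat z)-X_*$. By (26) and (29),

$$|X(\hat z)-X(z_p)|\le\frac{2\mu}{\psi_l}\le8N^{-6}|X(z_p)-X_*|\le\tfrac1{10}|X(z_p)-X_*|.$$

So the $K$ numbers $r$ have one sign, and any two differ by a factor of at least $18/11>e^{1/3}$. Also $\psi_l|r|\ge Z_l/5$. By (26) and (28),

$$\|(Y(\hat z)-Y_*,h(\hat z))\|\le(N^2+1)Z_l+\lambda\le2N^4Z_l\le10N^4\psi_l|r|.$$

Together with (22), this shows that the $K$ pairs $(\hat z,\psi_l)$ satisfy (19) and (20) with $P=10N^4$ and $\Lambda=N^9/B$. Since $N\ge100BC_0$, we have $\Lambda\ge C_0P^2$, contrary to Lemma 4. ∎

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $\{x_k\}$ be generated by Algorithm 1 with $t\ge0$, let $0<\varepsilon\le\|g_0\|$, and let $R$ be the number of indices $1\le k<k(\varepsilon)$ with $\beta_k<0$.*

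*(i) Under the strong Wolfe conditions,*

$$k(\varepsilon)\le C\lambda^{23}\frac{L\Delta}{\varepsilon^2}+C\lambda^5R,\qquad \lambda=1+\log\frac{\sqrt{2L\Delta}}{\varepsilon}. \tag{30}$$

*Here $R=0$ if $t=0$, and $R=0$ for every $t\ge0$ if the steps satisfy (9).*

*(ii) Under the Wolfe conditions (8) alone, (30) holds with its first term multiplied by $M/\varepsilon$.*

*(iii) If (8) holds and $\|s_k\|\le S$ for all $k$, as on a level set of diameter $S$, then $k(\varepsilon)\le C\lambda^{23}(M+tS)L\Delta/\varepsilon^3$, whatever the signs of the $\beta_k$.*

*Proof.* Mark the indices with $\beta_k<0$. By Lemma 1, inequality (12) holds at all other indices, with $T=6$ in case (i) and $T=18M/(\omega\varepsilon)$ in case (ii). Lemmas 3 and 6 give

$$k(\varepsilon)\le CN^2\lambda\left(1+N^9T\frac{L\Delta}{\varepsilon^2}+R\right).$$

Since $N\le C\lambda^2$ and $L\Delta/\varepsilon^2\ge1/2$, assertions (i) and (ii) follow.

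In case (iii), inequality (13) gives $\varepsilon q_k\le1+tS/\varepsilon$ whenever $\beta_k<0$. As $\|w_k-w_{k-1}\|\le2$, inequality (12) holds at every index with $T=18M/(\omega\varepsilon)+2tS/\varepsilon$, and no index needs to be marked. ∎

The proof also covers the two methods of Gilbert and Nocedal.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold. Let $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$, where $\beta_k$ is the positive part of $g_k^Ty_{k-1}/\|g_{k-1}\|^2$ or of $g_k^Ty_{k-1}/(d_{k-1}^Ty_{k-1})$. If (8) holds and $g_k^Td_k\le-c\|g_k\|^2$ for a fixed $c\in(0,1]$, then $k(\varepsilon)\le C\lambda^{23}L\Delta/\varepsilon^2$, where $C$ also depends on $c$.*

*Proof.* With the same definitions, $\|s_k\|=\delta_kq_k$, $q_k\ge c/M$ and $\sum\delta_k\le\Delta/(c\sigma_1)$. Moreover, $w_{k-1}^Ty_{k-1}\ge c/(\kappa q_{k-1})$. Hence both $\|g_k\|$ and $\beta_k\|d_{k-1}\|$ are at most $(\kappa/c)\|g_k\|\|y_{k-1}\|q_{k-1}$. This is (11) with $A=2\kappa/c$ and $t=0$.

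Since $\beta_k\ge0$, we have $\|w_k-w_{k-1}\|\le2\|g_k\|/\|d_k\|$, which gives (12) with $T=2$. Apart from $\|g_k\|\le M$ and $q_0\le1/\varepsilon$, Lemmas 2, 3 and 6 use no other property of the method. ∎

## 4. A Worst-Case Example

The bound (30) is uniform over a definable family. We show that in this sense its exponent 2 is the best possible.

**Proposition 1.** *Let $\sigma_1\le1/5$ and $t\ge0$. There is a semialgebraic family $f_\varepsilon:\mathbb R^3\to\mathbb R$, $0<\varepsilon\le1$, satisfying Assumption 1 with $L$ and $f_\varepsilon(0)-\inf f_\varepsilon$ bounded independently of $\varepsilon$, with the following property. On $f_\varepsilon$, Algorithm 1 has a run from $x_0=0$ that satisfies (8) and (9) and has $k(\varepsilon)>1/(19\varepsilon^2)$.*

*Proof.* Let $Q$ be the rotation through $120^\circ$ about the first axis, and let $b=9+5\sqrt3$. Define

$$G_0=(1,2,0),\qquad G_1=\left(1,-\tfrac12,5+\tfrac52\sqrt3\right),\qquad G_{k+2}=QG_k,$$

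$$D_0=-G_0,\qquad D_1=-G_1-bG_0,\qquad D_{k+2}=QD_k.$$

Then $G_2=(1,-1,\sqrt3)$, and

$$\|G_0\|^2=5,\quad \|G_1\|^2=5b,\quad G_1^TG_0=0,\quad G_2^TG_1=b,\quad G_2^TG_0=-1.$$

It follows that

$$G_{k+1}^TD_k=0,\qquad D_{k+1}=-G_{k+1}+\frac{\max\{G_{k+1}^T(G_{k+1}-G_k),0\}}{\|G_k\|^2}D_k. \tag{31}$$

Write $G_k=(1,\gamma_k)$ and $D_0+\dots+D_{k-1}=(\xi_k,v_k)\in\mathbb R\times\mathbb R^2$. Then $-19k\le\xi_k\le0$, and the sequences $v_k$ and $\gamma_k$ have period six. The points $v_0,v_2,v_4$ form an equilateral triangle with side greater than 28, and $\|v_{2i+1}-v_{2i}\|=2$. So the six points are at mutual distance at least 2. The function

$$\Psi(v)=\sum_{k=0}^5\gamma_k^T(v-v_k)\max\{1-\|v-v_k\|^2,0\}^2$$

is bounded and semialgebraic, has a Lipschitz gradient, and satisfies $\Psi(v_k)=0$ and $\nabla\Psi(v_k)=\gamma_k$.

Choose a bounded semialgebraic function $\zeta$ with Lipschitz derivative such that $\zeta(\tau)=\tau$ on $[-1,0]$, and put

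$$f_\varepsilon(\xi,v)=\zeta(\varepsilon\xi)+\varepsilon^2\Psi(v/\varepsilon).$$

The required uniform bounds hold for $\varepsilon\le1$. For $k\le1/(19\varepsilon^2)$, the point $x_k=\varepsilon(\xi_k,v_k)$ has $f_k=\varepsilon^2\xi_k$ and $g_k=\varepsilon G_k$.

Between these points take $d_k=\varepsilon D_k$ and $\alpha_k=1$. The ratio $(f_k-f_{k+1})/(-g_k^Ts_k)$ is alternately $1/5$ and $(1+b)/(5b)$, and both values lie in $[1/5,1/2)$. Together with (31), this gives (8), (9) and $\theta_k<0$. Thus $\tilde y_k=y_k$, the term containing $t$ vanishes, and (4)–(5) reduce to (31). These points are therefore iterates of Algorithm 1, and all of them have $\|g_k\|\ge\sqrt5\,\varepsilon$. ∎

## 5. Conclusions and Future Research

For definable functions that are bounded below and have a Lipschitz gradient, MDL⁺-CG needs no bounded level set and has polynomial iteration complexity under the Wolfe conditions. With strong Wolfe steps and nonnegative update parameters, its complexity is that of steepest descent up to a logarithmic factor. Condition (9) secures this for every $t\ge0$ through the line search alone.

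We have not proved an exponent independent of the function when $t>0$, steps of positive slope are accepted and the step lengths are unbounded. In that case only Theorem 1 gives an unconditional bound. Our constants come from o-minimal finiteness theorems and may be very large, and the power of the logarithm has not been optimized. It also remains to decide whether the logarithm can be removed, and whether the exponent 2 is needed for individual definable functions as well as for families.
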